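# CONCENTRATED DATA FAR FROM ALL GAN DATA OF BOUNDED LIPSCHITZ CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random matrix analyses of learning methods often model data as concentrated vectors, because a Lipschitz generator fed with Gaussian noise produces such vectors. This paper shows that the converse fails, even approximately. For every large $p$, we construct a distribution on $[-1,1]^p$ with dimension-free Gaussian concentration: it satisfies Talagrand's quadratic transport inequality with an absolute constant. Yet it lies at Wasserstein distance at least $c\sqrt p$ from every mixture of at most $e^{cp}$ laws whose log-Sobolev constants are at most $K_p$. Here $c>0$ is absolute and $K_p$ tends slowly to infinity. In particular, no conditional GAN with Lipschitz constant at most $\sqrt{K_p}$ and at most $e^{cp}$ classes approximates it, whatever the latent dimension. The construction uses locally testable codes.

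***Index Terms***— Concentration of measure, GANs, transport inequalities, log-Sobolev inequalities, locally testable codes.

## 1. INTRODUCTION

The large dimensional analysis of learning algorithms needs a data model that is both realistic and tractable. Seddik, Tamaazousti and Couillet [1] analyzed kernel spectral clustering for *concentrated* data. Their hypothesis, with exponent $q=2$, is that Lipschitz functions of any number of independent samples have Gaussian tails, with constants independent of the sample size and of the dimension $p$. They motivate it by the fact that Lipschitz images of Gaussian vectors, such as GAN outputs, have this property; see also [2, 3]. This raises a basic question: *is every concentrated vector approximately GAN data?* The relevant error is $\varepsilon\sqrt p$, that is, $\varepsilon$ per pixel, with a Lipschitz constant that may depend on $\varepsilon$ but not on $p$.

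The question is closely tied to functional inequalities. By a theorem of Gozlan [4], the above hypothesis is equivalent to Talagrand's inequality $\mathrm T_2$ [5]. Lipschitz images of Gaussians satisfy the log-Sobolev inequality (LSI), which implies $\mathrm T_2$ [6]. Conversely, $\mathrm T_2$ is equivalent to LSI restricted to semi-convex log-densities [7], but Cattiaux and Guillin [8] found a law on the line that satisfies $\mathrm T_2$ and not LSI. Their separation disappears under approximation. Indeed, a product of copies of any fixed law with finite variance can be generated coordinate by coordinate to accuracy $\varepsilon\sqrt p$. Lipschitz generators are known under convexity or perturbation assumptions [9, 10, 11]. Known obstructions concern well separated modes [12], which concentration excludes, or weighted manifolds [13].

This paper answers the question in the negative, by separating $\mathrm T_2$ from LSI at the largest possible scale. We construct laws on $[-1,1]^p$ that satisfy $\mathrm T_2$ with an absolute constant. For large $p$, they stay at a fixed fraction of the diameter of the cube from all laws with bounded log-Sobolev constant, and from mixtures of up to $e^{cp}$ such laws.

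The data are noisy words of a binary linear code, and each word carries a hidden label with order $p$ bits. Every sufficiently small set of labels expands exponentially under suitable moves of whole blocks, and this gives concentration. A typical path made of small noise steps hardly changes the label, and this rules out nearby log-Sobolev laws.

Several ingredients come from earlier work. Quotients of the cube by codes of large dual distance were used by Khot and Naor [14]. We rely on good locally testable codes [15, 16] and on Gallager and Tanner codes [17, 18]. Our expansion argument combines the leftover hash computation [19] with a propagation argument reminiscent of [20]. Lemma 2 is in the spirit of [21], and Lemma 4 is the known contraction of the proximal sampler [22].

*Notation*: $\|\cdot\|$ is the Euclidean norm, $|\cdot|$ is the Hamming weight or the cardinality, and $[k]=\{1,\dots,k\}$. For a binary vector $x$, $(-1)^x$ is its vector of signs. We write $W_1,W_2$ for the Euclidean Wasserstein distances, $\mathrm{KL}$ for relative entropy, $\mathsf h$ for Shannon entropy and $\mathsf I$ for mutual information. A law $\mu$ satisfies $\mathrm T_2(C)$ if $W_2^2(\nu,\mu)\le C\,\mathrm{KL}(\nu|\mu)$ for all $\nu$. It satisfies $\mathrm{LSI}(K)$ if $\mathrm{Ent}_\mu(f^2)\le 2K\int\|\nabla f\|^2d\mu$ for all bounded $C^1$ functions with bounded gradient. The letters $C,c$ denote positive absolute constants that may change from line to line.

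**Remark 1.** *We use the following standard facts [5, 6, 23].*

*i. Standard Gaussian laws satisfy $\mathrm T_2(2)$ and $\mathrm{LSI}(1)$, and LSI implies $\mathrm T_2$. Both inequalities tensorize, and an $L$-Lipschitz map multiplies their constants by at most $L^2$.*

*ii. Under $\mathrm{LSI}(K)$, a 1-Lipschitz $F$ satisfies $\mathbb P\{F\ge \mathbb EF+t\}\le e^{-t^2/2K}$.*

*iii. Under $\mathrm T_2(C)$, a 1-Lipschitz function $F$ of any number of independent samples satisfies $\mathbb P\{|F-\mathbb EF|\ge t\}\le2e^{-t^2/C}$. This is the concentration hypothesis of [1].*

## 2. MODEL SETTING AND ASSUMPTIONS

The construction uses two known families of codes. There are absolute constants $\omega\ge1$ and $\beta>0$ for which the following holds.

**Fact 1** (Locally testable codes [15, 16])**.** *For infinitely many $N$ there is a binary matrix $\mathbf H$ with $N$ columns, no zero row, and at most $\omega$ ones in each row and column, with the following properties. Its kernel $D\subset\mathbb F_2^N$ has dimension $k\ge N/\omega$ and minimum distance at least $N/\omega$, and*
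$$\operatorname{dist}(y,D)\le\omega|\mathbf Hy|\qquad\text{for all }y\in\mathbb F_2^N.\tag{1}$$

**Fact 2** (Sparse parity checks [17])**.** *For every large $l$ there is a system of at most $l/6$ parity checks on $l$ bits whose nonzero solutions have weight at least $\beta l$. Each check involves at most $\omega$ bits, and each bit lies in at most $\omega$ checks.*

We order the coordinates so that the first $k$ bits parametrize $D$. The code $D\otimes D$ consists of the $N\times N$ matrices whose rows and columns all lie in $D$. It is parametrized by the top left $k\times k$ corner and has minimum distance at least $N^2/\omega^2$.

**Assumption 1** (Growth rate)**.** *The parameters are chosen in this order:*

*i. $\sigma\in(0,1)$ is a sufficiently small absolute constant;*

*ii. $N$ is a length from Fact 1;*

*iii. $\Delta$ is a multiple of $k$, sufficiently large in terms of $N$;*

*iv. $m\ge\Delta$ is an arbitrary integer.*

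**Labels.** Let $(V,E)$ be the nearest-neighbor graph on $V=(\mathbb Z/m\mathbb Z)^\Delta$, so that $|E|=\Delta|V|$. The *star* of a vertex is the set of its $2\Delta$ edges. Place a system from Fact 2 on every star, and one more on all of $E$. Let $\mathcal H$ be the resulting list of at most $|E|/2$ checks, and let $A\subset\mathbb F_2^E$ be their solution space. The label group is
$$S=(\mathbb F_2^E/\operatorname{span}\mathcal H)^k,\qquad \log|S|\ge\tfrac12k|E|\log2.\tag{2}$$
Its elements are $k\times E$ arrays with each row taken modulo the checks. Its characters are indexed by $A^k$. For $v\in V$ and $a\in[k]$, let $S_{v,a}$ be the subgroup generated by the entries of row $a$ in the star of $v$. A *star move* adds an element of some $S_{v,a}$.

**Blocks.** Split each star into ordered *packs* of $k$ edges. There are $2|E|/k$ packs, and each edge lies in two of them. A *block* is an edge $e$, or a pair $(P,a)$ with $P$ a pack and $a\in[k]$. Let $\mathcal U$ be the set of these $3|E|$ blocks.

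Define a surjective linear map $\pi:D^{\mathcal U}\to S$ as follows. Starting from the zero array, add the first $k$ bits of $d_e$ to column $e$. Then add the first $k$ bits of $d_{(P,a)}$ to the entries of row $a$ indexed by $P$.

**Lines.** An auxiliary variable $y$ consists of a vector $y_h\in\mathbb F_2^N$ for every $h\in\mathcal H$ and a matrix $y_P\in\mathbb F_2^{N\times N}$ for every pack. Its *lines* $y_\ell$ are the vectors $y_h$ and the rows and columns of the matrices $y_P$. Each block $u$ is assigned a set $\mathcal L(u)$ of lines:

- $\mathcal L(e)$ contains $y_h$ whenever $h$ involves $e$, and column $j$ of $y_P$ whenever $e$ is the $j$-th edge of $P$;
- $\mathcal L(P,a)$ consists of row $a$ of $y_P$.

Put $(\partial y)_u=\sum_{\ell\in\mathcal L(u)}y_\ell$, and let $\mathcal R$ be the space of those $y$ whose lines all lie in $D$. Then
$$\ker\pi=\partial\mathcal R.\tag{3}$$
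Indeed, $y_h\in D$ adds multiples of the check $h$ to the rows of the array, while $y_P\in D\otimes D$ adds its corner twice. Conversely, given $d\in\ker\pi$, we can cancel all the blocks $(P,a)$ using the $y_P$. The rows of the remaining array are sums of checks, and the $y_h$ cancel them.

**Words.** Let $\mathcal C$ be the binary code formed by the words
$$x(d,y)=\big((x_u)_u,(w_\ell)_\ell\big),\qquad x_u=d_u+(\partial y)_u,\quad w_\ell=\mathbf Hy_\ell,\tag{4}$$
with $d\in D^{\mathcal U}$ and $y$ arbitrary. Its length $p_0$ satisfies $N|E|\le p_0\le C_0N|E|$, with $C_0$ absolute. Two pairs $(d,y)$ give the same word exactly when they differ by $(\partial r,r)$ with $r\in\mathcal R$. By (3), each word therefore has a well-defined *label* $s(x)=\pi(d)$.

**Data.** Replace each sum modulo 2 in (4) by a product. This gives a polynomial map $\Phi$ with $\Phi((-1)^d,(-1)^y)=(-1)^{x(d,y)}$. Each output involves at most $C$ inputs, and each input affects at most $C$ outputs. Hence $\Phi$ is $C$-Lipschitz on inputs with entries in $[-1,1]$.

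Let $\operatorname{clip}$ denote coordinatewise projection onto $[-1,1]$. Take $d$ uniform on $D^{\mathcal U}$ and standard Gaussian vectors $z,g$, all independent. We define $\mu$ as the law of
$$X=\Phi\big(\operatorname{clip}(\xi),\operatorname{clip}(g/\sigma)\big),\qquad \xi=(-1)^d+\sigma z.\tag{5}$$

Two properties will be used. First, let $y$ record the signs of $g$. Each entry of $g$ lies in $[-\sigma,\sigma]$ with probability at most $\sigma$, so
$$\mathbb E\|X-(-1)^{x(d,y)}\|^2\le C\sigma p_0,\tag{6}$$
and the label of $x(d,y)$ is uniform on $S$.

Second, for $r\in\mathcal R$, multiplying $(\xi,g)$ coordinatewise by $((-1)^{\partial r},(-1)^r)$ leaves $X$ unchanged. By (3) and Gaussian symmetry, for every integrable $f$,
$$\mathbb E[f(X)\mid d]\ \text{ is a function of }\pi(d).\tag{7}$$

## 3. MAIN RESULTS

**Theorem 1** (Concentration far from log-Sobolev laws)**.** *There are absolute constants $C,c>0$ and a sequence $K_p\to\infty$ such that, for every large $p$, some law $\mu_p$ on $[-1,1]^p$ has both of the following properties:*

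*i. $\mu_p$ satisfies $\mathrm T_2(C)$;*

*ii. $W_1(\mu_p,\nu)\ge c\sqrt p$ for every mixture $\nu$ of at most $e^{cp}$ laws on $\mathbb R^p$ that each satisfy $\mathrm{LSI}(K_p)$.*

Both orders in (ii) are the best possible. The cube has diameter $2\sqrt p$, and a mixture of $e^{O(p)}$ point masses approximates any law on it to a given accuracy per coordinate. We prove the two properties for the law (5) in turn.

### 3.1. Concentration

The first lemma says that every set of labels expands, unless its density is already at least $1/b$, where
$$b=e^{2k|V|}=e^{2k|E|/\Delta}.$$
Its strength is that $(\log b)/p_0\to0$ as $\Delta\to\infty$ with $N$ fixed.

**Lemma 1** (Expansion)**.** *If $B\subset S$ and $0<|B|<|S|/b$, then $|B+S_{v,a}|>2^{\beta\Delta}|B|$ for some $(v,a)$.*

*Proof.* Suppose that $|B+S_{v,a}|\le2^{\beta\Delta}|B|$ for all $(v,a)$. Let $\zeta$ be uniform on $B$. For a subgroup $\Gamma$, put $F(\Gamma)=\mathsf h(\zeta+U_\Gamma)$, where $U_\Gamma$ is independent and uniform on $\Gamma$. Then
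$$F(\Gamma_1+\Gamma)-F(\Gamma_1)\le F(\Gamma_0+\Gamma)-F(\Gamma_0)\quad\text{if }\Gamma_0\subset\Gamma_1.\tag{8}$$
This is the data processing inequality, since the two sides equal $\mathsf I(U_\Gamma;\zeta+U_{\Gamma_i}+U_\Gamma)$ for $i=1,0$.

Choose $\eta\in\{\pm1\}^\Delta$ uniformly. For each axis $i$, call *incoming at $v$* the edge joining $v$ to the vertex obtained by subtracting $\eta_i$ from $v_i$. Let $S^\eta_{v,a}\subset S_{v,a}$ be generated by the incoming edges. We claim that
$$\mathbb E_\eta\big[F(S_{v,a})-F(S_{v,a}^\eta)\big]\le1.\tag{9}$$

Condition on the coset of $S_{v,a}$ containing $\zeta$, and let $\alpha$ be the density of $B$ in that coset. The conditional density $f$ of $\zeta$ satisfies $\sum_\chi|\hat f(\chi)|^2=1/\alpha$. The difference in (9) is the average over cosets of the relative entropy of $\zeta+U_{S^\eta_{v,a}}$ with respect to the uniform law on the coset. Relative entropy is at most the chi-square divergence. Here the latter is the sum of $|\hat f(\chi)|^2$ over the nontrivial characters of $S_{v,a}$ that are trivial on $S^\eta_{v,a}$.

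A nontrivial character of $S_{v,a}$ is a nonzero solution of the checks on the star. It has weight at least $2\beta\Delta$, so it involves at least $\beta\Delta$ axes. It therefore vanishes on all incoming edges with probability at most $2^{-\beta\Delta}$. Since $\mathbb E[1/\alpha]=|B+S_{v,a}|/|B|\le2^{\beta\Delta}$, the claim follows.

Now represent $\mathbb Z/m\mathbb Z$ by $\{0,\dots,m-1\}$. Call an edge a *seam* edge if it changes a coordinate between $m-1$ and $0$. There are $|E|/m\le|V|$ seam edges. Start with the subgroup they generate in all $k$ rows, and add the $S_{v,a}$ in increasing order of $\sum_i\eta_iv_i$. Every incoming edge at $v$ is a seam edge or belongs to an earlier star. By (8),
$$\log\frac{|S|}{|B|}=F(S)-F(\{0\})\le k|V|\log2+\sum_{v,a}\big[F(S_{v,a})-F(S^\eta_{v,a})\big].$$
Averaging over $\eta$ gives $\log(|S|/|B|)\le2k|V|=\log b$, a contradiction. ∎

**Proposition 1.** *Under Assumption 1, $\mu$ satisfies $\mathrm T_2(C/\sigma^2)$, with $C$ independent of $N$, $\Delta$ and $m$.*

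*Proof.* Let $\nu=f\mu$ with $\mathrm{KL}(\nu|\mu)<\infty$. For a probability density $\varphi$ with respect to the uniform law $U$ on $S$, let $\mu[\varphi]$ be the law of (5) when $d$ has density $\varphi\circ\pi$. Thus $\mu[1]=\mu$.

*Step 1: the Gaussian variables.* Tilt the law of $(d,z,g)$ by $f(X)$, so that $X$ has law $\nu$. By (7), $d$ then has a density of the form $\varphi\circ\pi$. By the chain rule, $\mathrm{KL}(\nu|\mu)$ is the sum of $\kappa:=\mathbb E_U[\varphi\log\varphi]$ and the conditional relative entropy of $(z,g)$ given $d$. Apply the Gaussian $\mathrm T_2$ inequality conditionally on $d$. Since (5) is $C/\sigma$-Lipschitz in $(z,g)$,
$$W_2^2(\nu,\mu[\varphi])\le C\sigma^{-2}\,\mathrm{KL}(\nu|\mu),\qquad\kappa\le\mathrm{KL}(\nu|\mu).\tag{10}$$

*Step 2: spreading the large values of $\varphi$.* Write $\kappa=\mathbb E_U\Psi(\varphi)$, where $\Psi(t)=t\log t-t+1\ge0$. Since $b\ge e^2$, we have $t\log t\le2\Psi(t)$ for $t\ge b$. Also $\Psi''\ge1/b$ on $(0,b]$. Hence
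$$\mathbb E_U[\varphi\log\varphi\,;\varphi>b]\le2\kappa,\qquad \mathbb E_U(\varphi-b)_+\le\kappa,\qquad \mathbb E_U(\min(\varphi,b)-1)^2\le2b\kappa.\tag{11}$$

For $t\ge b$, set
$$B_t=\{\varphi>t\},\qquad j_t=\Big\lceil\frac{2\log_2t}{\beta\Delta}\Big\rceil,\qquad\rho_t=\max\big(2^{-\beta\Delta j_t},\,b\,U(B_t)\big).$$
Let $B\subset B_t$. By Lemma 1, the number of points reachable from $B$ in at most $j_t$ star moves is at least
$$\min\big(2^{\beta\Delta j_t}|B|,\ |S|/b\big)\ge|B|/\rho_t.$$
By the fractional form of Hall's theorem, the measure $\mathbf 1_{B_t}U$ can be transported, using at most $j_t$ star moves, to a measure $\psi_tU$ with $0\le\psi_t\le\rho_t$.

We have $\varphi=\min(\varphi,b)+\int_b^\infty\mathbf 1_{B_t}dt$. These transports therefore turn $\varphi$ into the probability density
$$\varphi'=\min(\varphi,b)+\psi,\qquad\psi=\int_b^\infty\psi_t\,dt.$$
Here $\psi\le\int_b^\infty(t^{-2}+b\,U(B_t))\,dt\le2b$ and $\mathbb E_U\psi\le\kappa$. Together with (11), this gives
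$$\mathbb E_U(\varphi'-1)^2\le8b\kappa.\tag{12}$$

A star move in $S_{v,a}$ is the image under $\pi$ of a vector supported on the $2\Delta/k$ blocks $(P,a)$ with $P$ a pack at $v$. This vector has weight at most $2\omega\Delta$. Translation by it maps the uniform law on one fiber of $\pi$ to the uniform law on the next. The transport thus lifts to $D^{\mathcal U}$.

At level $t$, the lifted transport changes at most $2\omega\Delta j_t\le C\log t$ bits, because $\Delta\le\log b$. Keeping $z$ and $g$ fixed and using (11), we get
$$W_2^2(\mu[\varphi],\mu[\varphi'])\le C\int_b^\infty U(B_t)\log t\,dt\le C\kappa.\tag{13}$$

*Step 3: the noise hides what remains.* Let $\lambda$ and $\lambda'$ be the laws of $\xi$ when $d$ has density $1$ and $\varphi'\circ\pi$, respectively. Expectations in this step are taken with $d$ uniform, so that $d\lambda'/d\lambda=\mathbb E[\varphi'(\pi(d))\mid\xi]$.

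The conditional law of $d_u$ given $\xi_u$ has full support in $D$. There is therefore $a_N>0$ such that
$$\mathbb E\big[\mathbb E[\chi(d_u)\mid\xi_u]^2\big]\le e^{-a_N}$$
for every nontrivial character $\chi$ of $D$. If $\chi$ is a nontrivial character of $S$, then $\chi\circ\pi$ is nontrivial on at least $\beta|E|$ edge blocks, because nonzero words of $A$ have at least that weight. By independence of the blocks, $\mathbb E[\chi(\pi(d))\mid\xi]$ has squared $L^2(\lambda)$ norm at most $e^{-a_N\beta|E|}$.

For distinct $\chi$, these functions are orthogonal. Indeed, they transform by distinct characters under the sign changes $\xi\mapsto(-1)^{d'}\xi$, $d'\in D^{\mathcal U}$, which preserve $\lambda$. Expanding $\varphi'$ in characters and using (12), we find
$$\mathrm{KL}(\lambda'|\lambda)\le\int\Big(\frac{d\lambda'}{d\lambda}-1\Big)^2d\lambda\le8b\,e^{-a_N\beta|E|}\kappa.$$

The Gaussian convolution of a compactly supported law satisfies LSI with a finite constant [24]. Since $\lambda$ is a product of copies of one such law on $\mathbb R^N$, it satisfies $\mathrm T_2(C_N)$, with $C_N\ge1$ independent of $\Delta$ and $m$. Choose $\Delta$ so that $a_N\beta\Delta\ge2k+\log(8C_N)$. Then $W_2^2(\lambda',\lambda)\le\kappa$, and hence $W_2^2(\mu[\varphi'],\mu)\le C\kappa$. Combining this with (10) and (13) by the triangle inequality completes the proof. ∎

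### 3.2. Conservation of the label

We first show that $D\otimes D$ inherits the testability property (1).

**Lemma 2.** *Every $Y\in\mathbb F_2^{N\times N}$ satisfies $\operatorname{dist}(Y,D\otimes D)\le C(|\mathbf HY|+|Y\mathbf H^\intercal|)$.*

*Proof.* Let $q=|\mathbf HY|+|Y\mathbf H^\intercal|$. We may assume $q\le cN^2$ with $c$ small, since otherwise the bound is trivial. By (1), changing at most $\omega q$ entries gives a matrix $Y'$ whose columns lie in $D$. The matrix $Y'\mathbf H^\intercal$ has weight at most $Cq$, and its columns also lie in $D$. The set $B$ of indices of its nonzero columns thus has size at most $Cq/N$.

The rows of $Y'$ belong to the subspace of vectors $v$ such that $\mathbf Hv$ is supported in $B$. By (1), each such $v$ has a representative $e(v)$ modulo $D$ of weight at most $\omega|B|$. As $3\omega|B|<N/\omega$, this representative is unique and additive in $v$. Extend $e$ linearly to $\mathbb F_2^N$ and apply it to each row of $Y'$. The resulting matrix $Y''$ has weight at most $N\omega|B|\le Cq$. Its columns are linear combinations of those of $Y'$, so $Y'+Y''\in D\otimes D$. ∎

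We next describe local relations satisfied by the words of $\mathcal C$. Fix a pack $P$ and a row $h$ of $\mathbf H$. Collect the $h$-th bits of $w_\ell$ over the $N$ columns $\ell$ of $y_P$. On a word of $\mathcal C$, this vector is the sum of the rows of $y_P$ indexed by the support of $h$. We call it a *virtual block* $x_u$, let $\mathcal L(u)$ be that set of rows, and put $d_u=0$. We do the same with rows and columns exchanged. For every block, real or virtual, the words of $\mathcal C$ then satisfy
$$x_u=d_u+\sum_{\ell\in\mathcal L(u)}y_\ell,\qquad \mathbf Hx_u+\sum_{\ell\in\mathcal L(u)}w_\ell=0.\tag{14}$$

The *window* of a line $\ell$ is the set of coordinates of $w_\ell$. The window of a block $u$ consists of the coordinates of $x_u$ and of all $w_\ell$ with $\ell\in\mathcal L(u)$. There are at most $C|E|$ windows. Each has at most $CN$ coordinates, and each coordinate lies in at most $C$ windows.

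Fix $\theta>0$ and a sequence $x^0,\dots,x^n\in\mathbb F_2^{p_0}$. A window $I$ is *stable* if each $x^i_I$ is within Hamming distance $\theta N$ of the restriction of a word of $\mathcal C$, and consecutive terms differ on $I$ in at most $\theta N$ places. A line or block is stable if its window is. The lines of a stable block are stable.

**Lemma 3** (Conservation)**.** *Let $\theta$ be smaller than a suitable absolute constant. Suppose that $x^0,x^n\in\mathcal C$ and that at most $\theta^2|E|$ windows are unstable. Then $s(x^0)+s(x^n)=\pi(d^*)$ for some $d^*\in D^{\mathcal U}$ with at most $C\theta|E|$ nonzero blocks. The constant $C$ does not depend on $n$.*

*Proof.* We use the following observation twice:

$(\ast)$ If all terms of a sequence are within distance $\rho$ of a code of minimum distance greater than $3\rho$, and consecutive terms are within distance $\rho$ of each other, then the nearest codeword is constant.

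*Lines.* Write $x^0=x(d,y)$ and put $y^0_\ell=y_\ell$. For a stable line, choose $v_\ell^i\in\operatorname{Im}\mathbf H$ within distance $\theta N$ of $w^i_\ell$, with equality for $i=0$ and $i=n$. Consecutive $v^i_\ell$ differ in at most $3\theta N$ places. By (1), we can successively choose $y^i_\ell$ with
$$\mathbf Hy_\ell^i=v_\ell^i,\qquad|y_\ell^{i+1}+y_\ell^i|\le3\omega\theta N.$$
For an unstable line, put $y_\ell^i=y_\ell$ for all $i$. The rows and columns of a pack are treated separately here, so they need not form a common matrix.

*Blocks.* For a stable block, real or virtual, put $d^i_u=x^i_u+\sum_{\ell\in\mathcal L(u)}y^i_\ell$. By stability and (14), $|\mathbf Hd^i_u|\le C\theta N$. By (1), $d^i_u$ is then within $C\theta N$ of $D$. Its increments have weight at most $C\theta N$, and $d_u^0=d_u$. By $(\ast)$,
$$|d^i_u+d_u|\le C\theta N\ \text{ for all }i,\qquad d^n_u=d_u.\tag{15}$$
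The last equality uses $\mathbf Hd_u^n=0$.

*Packs.* Call a pack *good* if at most $\theta N$ of its lines and virtual blocks are unstable. The other packs number at most $\theta|E|/N$, and so contain at most $2\theta|E|$ lines.

For a good pack, let $R_i$ be the matrix formed by its row lines $y^i_\ell$, and $\tilde R_i$ the matrix formed by its column lines. By construction, $R_i\mathbf H^\intercal$ is within $C\theta N^2$ of the matrix of row syndromes $w^i_\ell$. By (15) for the virtual blocks, $\mathbf HR_i$ is within $C\theta N^2$ of the matrix of column syndromes. In both estimates, each unstable line or block contributes at most $CN$. By symmetry, the same two estimates hold for $\tilde R_i$.

Lemma 2 now places $R_i+\tilde R_i$ within $C\theta N^2$ of $D\otimes D$. This sequence starts at zero, and its increments have weight at most $C\theta N^2$. By $(\ast)$,
$$|R_n+\tilde R_n|\le C\theta N^2.\tag{16}$$

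*Comparison of the endpoints.* Write $x^n=x(d',y')$. We may add any $r\in\mathcal R$ to $y'$, provided we add $\partial r$ to $d'$. For a stable line $y_h$, we have $y^n_h+y'_h\in D$, so we can arrange that $y'_h=y^n_h$. For a good pack, Lemma 2 places $R_n+y'_P$ within $C\theta N^2$ of $D\otimes D$, so we can arrange that $|R_n+y'_P|\le C\theta N^2$. By (16), a bound of the same form then holds for $\tilde R_n+y'_P$.

For a stable line, $y^n_\ell+y'_\ell$ lies in $D$. It is therefore zero or has weight at least $N/\omega$. Hence at most $C\theta N$ lines of each good pack satisfy $y^n_\ell\ne y'_\ell$, and at most $C\theta|E|$ lines do so in total.

If a real block is stable and $y_\ell^n=y'_\ell$ on all its lines, then $d'_u=d^n_u=d_u$ by (15). Each line is assigned to at most $C$ blocks, so $d^*=d+d'$ has the required support. ∎

### 3.3. Distance to log-Sobolev laws

Under a log-Sobolev inequality, adding noise and sampling from the posterior destroys information at a dimension-free rate. We include a short proof of this known fact [22].

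**Lemma 4.** *Let $X\sim\nu$, where $\nu$ satisfies $\mathrm{LSI}(K)$. Let $\nu_t$ be the law of $Y=X+\sqrt tZ$, with $Z$ an independent standard Gaussian vector. If $\rho'$ is the image of a law $\rho$ under the posterior kernel of $X$ given $Y$, then*
$$\mathrm{KL}(\rho'|\nu)\le\frac K{K+t}\,\mathrm{KL}(\rho|\nu_t).$$

*Proof.* If $\rho=f\nu_t$, then $\rho'=F\nu$ with $F(x)=\mathbb Ef(x+\sqrt tZ)$. By truncation, we may assume that $f$ is bounded above and away from zero. Let $e(x)$ be the entropy of $f$ under $\mathcal N(x,t\mathbf I)$. Since $\nabla F(x)=t^{-1/2}\mathbb E[Zf(x+\sqrt tZ)]$, the Gaussian $\mathrm T_2$ inequality gives $\|\nabla F\|^2/F\le2e/t$. Thus
$$\mathrm{Ent}_\nu F\le\frac Kt\int e\,d\nu=\frac Kt\big(\mathrm{Ent}_{\nu_t}f-\mathrm{Ent}_\nu F\big),$$
which is the claim. ∎

**Proposition 2.** *Let Assumption 1 hold. For every $K\ge1$ there is $N_0(K)$ with the following property. If $N\ge N_0(K)$ and $\nu$ is a mixture of at most $|S|^{1/4}$ laws satisfying $\mathrm{LSI}(K)$, then $W_1(\mu,\nu)\ge c\sqrt{p_0}$. The constant $c>0$ is absolute.*

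*Proof.* We choose a small absolute constant $\theta$, then $t$ and $\varepsilon$ small in terms of $\theta$, and finally $\sigma$ and $c$ small in terms of $\varepsilon$.

Suppose that $W_1(\mu,\nu)<c\sqrt{p_0}$. Clipping preserves $\mathrm{LSI}(K)$ and does not increase the distance to $\mu$. We may thus assume that the components $\nu_j$ are supported in the cube, whose diameter is $2\sqrt{p_0}$. By (6), there is a coupling $(J,X^0,x)$ in which $J$ is the mixture index, $X^0$ has conditional law $\nu_J$, the word $x\in\mathcal C$ has a uniform label, and
$$\mathbb E\|X^0-(-1)^x\|^2\le\varepsilon p_0.\tag{17}$$

Conditionally on $J$, run the following Markov chain. Put $Y^i=X^i+\sqrt tZ^i$ with fresh Gaussian noise, and draw $X^{i+1}$ from the posterior of $\nu_J$ given $Y^i$. After $n$ steps, attach a word $x'$ to $(J,X^n)$ using the conditional law of $x$ given $(J,X^0)$. The chain is stationary, so $(J,X^n,x')$ has the same law as $(J,X^0,x)$.

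*The chain forgets the label.* We have $\mathsf I(X^0;Y^0\mid J)\le p_0/2t$. Lemma 4 and data processing give
$$\mathsf I(s(x);s(x'))\le\mathsf h(J)+\mathsf I(X^0;X^n\mid J)\le\tfrac14\log|S|+\Big(\frac K{K+t}\Big)^n\frac{p_0}{2t}.$$
By (2), $p_0\le C\log|S|$. We can therefore fix $n=n(K)$, independent of $N,\Delta,m$, so that
$$\mathsf I(s(x);s(x'))\le\tfrac12\log|S|.\tag{18}$$

*Most windows are stable.* Consider the binary sequence consisting of $x$, the sign patterns of $X^0,\dots,X^n$, and $x'$. Let $r_I(X)$ be the Euclidean distance from $X_I$ to the restriction of $(-1)^{\mathcal C}$ to $I$. This function is 1-Lipschitz. Put $\tau=\theta N/16$. A window $I$ is stable provided that:

(a) $\|(X^0-(-1)^x)_I\|^2\le\tau$ and $\|(X^n-(-1)^{x'})_I\|^2\le\tau$;

(b) $r_I(X^i)^2\le\tau$ for all $i$;

(c) $\|(X^{i+1}-X^i)_I\|^2\le\tau$ for all $i$.

Indeed, a sign that disagrees with a word contributes at least $1$ to the squared distance to that word. A sign change between $X^i$ and $X^{i+1}$ requires an entry of $X^i$ in $[-\frac12,\frac12]$ or an increment of size at least $\frac12$. So each step has at most $8\tau$ sign changes in $I$.

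By (17) and the bounded overlap of the windows, the expected number of windows violating (a) is at most $C\varepsilon|E|/\theta$. The same bound holds for the expected number of windows with $\mathbb E[r_I(X^0)\mid J]>\sqrt\tau/2$. For any other window, Remark 1(ii) bounds the conditional probability of violating (b) by $(n+1)e^{-\tau/8K}$.

For (c), both $Y^i-X^i$ and $Y^i-X^{i+1}$ have law $\mathcal N(0,t\mathbf I)$. Since $\mathbb Ee^{\|Z_I\|^2/4}=2^{|I|/2}$, condition (c) fails with probability at most $2n\,2^{|I|/2}e^{-\tau/16t}$. This is at most $2ne^{-N}$ when $t$ is small in terms of $\theta$.

Take $\varepsilon$ to be a small multiple of $\theta^4$, and $N\ge N_0(K)$. The expected number of unstable windows is then at most $\theta^3|E|$. By Markov's inequality, Lemma 3 applies with probability at least $1-\theta$.

*The chain remembers the label.* When Lemma 3 applies, $s(x)+s(x')$ belongs to a fixed set of size at most $2^{3|E|+C\theta k|E|}$. Using (2), for $\theta$ small and $N$ large,
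$$\mathsf h(s(x)+s(x'))\le\theta\log|S|+(1+3|E|+C\theta k|E|)\log2\le\tfrac14\log|S|.$$
Since $s(x')$ is uniform, $\mathsf I(s(x);s(x'))\ge\frac34\log|S|$. This contradicts (18). ∎

*Proof of Theorem 1.* For each integer $K$, fix an admissible $N\ge N_0(K)$ and then an admissible $\Delta$. For $p$ large in terms of $K$, take the largest $m\ge\Delta$ with $C_0N\Delta m^\Delta\le p$. Since $(1+1/m)^\Delta\le e$, we have $cp\le N|E|\le p_0\le p$, and $\log|S|\ge cp$ by (2).

Let $\mu_p$ be $\mu$ padded with $p-p_0$ zero coordinates. Proposition 1 gives (i). Projecting onto the first $p_0$ coordinates and applying Proposition 2 gives (ii) with $K$ in place of $K_p$. The constants do not depend on $K$, so we may let $K=K_p$ tend to infinity sufficiently slowly. We do so slowly enough that $N\le\log\log p$ as well. ∎

## 4. APPLICATION TO GAN-GENERATED DATA

**Lipschitz generators:** A conditional GAN draws a class $J$ and an independent standard Gaussian vector $Z$, and outputs $\mathcal G_J(Z)$. If each $\mathcal G_j$ is $L$-Lipschitz, then each class satisfies $\mathrm{LSI}(L^2)$. Theorem 1 and Remark 1 give the following.

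**Corollary 1.** *The laws $\mu_p$ satisfy the concentration hypothesis of [1] with $q=2$ and absolute constants. For large $p$, every conditional generator with at most $e^{cp}$ classes and Lipschitz constant at most $\sqrt{K_p}$ produces a law at $W_1$ distance at least $c\sqrt p$ from $\mu_p$. The latent dimension and the architecture are arbitrary.*

**Moments:** The gap cannot be detected from moments of low degree.

**Corollary 2.** *For large $p$, there is a $C$-Lipschitz generator whose output has the same mixed moments as $\mu_p$ up to total degree $p/\log p$.*

*Proof.* Fix $d=0$ in (5), and pad with zeros. This defines a $C/\sigma$-Lipschitz function of $(z,g)$.

Let $f$ be a monomial of degree less than $\beta|E|$. Each coordinate of $X$ involves at most one block of $d$, so $\mathbb E[f(X)\mid d]$ depends on fewer than $\beta|E|$ blocks. By (7), its Fourier expansion contains only characters of the form $\chi\circ\pi$. Every nontrivial such character involves at least $\beta|E|$ blocks. The conditional expectation is therefore constant, and its value at $d=0$ equals $\mathbb Ef(X)$. Finally, $\beta|E|\ge cp/N>p/\log p$ for large $p$. ∎

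Thus $\mu_p$ has the same mean and covariance as data from a Lipschitz generator. Every deterministic equivalent built from these two statistics, such as the one for the spectral bulk in [1], is the same for both. Their maximum mean discrepancy also vanishes for every polynomial kernel of degree at most $p/\log p$. By Corollary 1, their Wasserstein distance is nevertheless of order $\sqrt p$.

## 5. CONCLUSION

We have constructed data with dimension-free Gaussian concentration that stay at distance of order $\sqrt p$ from all laws with bounded log-Sobolev constant, and hence from all GAN data of bounded Lipschitz constant. The concentration model of [1] is therefore strictly richer than the generative model that motivated it. This remains true when one allows a small fixed error per coordinate and $e^{cp}$ classes. The sequence $K_p$ in our proof grows very slowly, and the result makes no claim about generators whose Lipschitz constant grows like a power of $p$. The best possible growth of $K_p$ is left open.

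## 6. REFERENCES

[1] M. E. A. Seddik, M. Tamaazousti, and R. Couillet, "Kernel random matrices of large concentrated data: the example of GAN-generated images," in *ICASSP*, 2019.

[2] M. E. A. Seddik, C. Louart, M. Tamaazousti, and R. Couillet, "Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures," in *ICML*, 2020.

[3] C. Louart and R. Couillet, "Concentration of measure and large random matrices with an application to sample covariance matrices," *arXiv:1805.08295*.

[4] N. Gozlan, "A characterization of dimension free concentration in terms of transportation inequalities," *Ann. Probab.*, vol. 37, 2009.

[5] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[6] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, vol. 173, 2000.

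[7] N. Gozlan, C. Roberto, and P.-M. Samson, "A new characterization of Talagrand's transport-entropy inequalities and applications," *Ann. Probab.*, vol. 39, 2011.

[8] P. Cattiaux and A. Guillin, "On quadratic transportation cost inequalities," *J. Math. Pures Appl.*, vol. 86, 2006.

[9] L. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.

[10] D. Mikulincer and Y. Shenfeld, "The Brownian transport map," *arXiv:2111.11521*.

[11] M. Fathi, D. Mikulincer, and Y. Shenfeld, "Transportation onto log-Lipschitz perturbations," *arXiv:2305.03786*.

[12] A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux, "Can push-forward generative models fit multimodal distributions?," in *NeurIPS*, 2022.

[13] W. Dudarov and D. Mikulincer, "Geometric obstructions to Lipschitz transport between weighted Hessian CD(κ,∞) manifolds," *arXiv:2606.11085*.

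[14] S. Khot and A. Naor, "Nonembeddability theorems via Fourier analysis," *Math. Ann.*, vol. 334, 2006.

[15] I. Dinur, S. Evra, R. Livne, A. Lubotzky, and S. Mozes, "Locally testable codes with constant rate, distance, and locality," in *STOC*, 2022.

[16] P. Panteleev and G. Kalachev, "Asymptotically good quantum and locally testable classical LDPC codes," in *STOC*, 2022.

[17] R. G. Gallager, *Low-Density Parity-Check Codes*, MIT Press, 1963.

[18] R. M. Tanner, "A recursive approach to low complexity codes," *IEEE Trans. Inform. Theory*, vol. 27, 1981.

[19] R. Impagliazzo, L. Levin, and M. Luby, "Pseudo-random generation from one-way functions," in *STOC*, 1989.

[20] B. Hemenway and M. Wootters, "Linear-time list recovery of high-rate expander codes," in *ICALP*, 2015.

[21] I. Dinur, M. Sudan, and A. Wigderson, "Robust local testability of tensor products of LDPC codes," in *RANDOM*, 2006.

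[22] Y. Chen, S. Chewi, A. Salim, and A. Wibisono, "Improved analysis for a proximal algorithm for sampling," in *COLT*, 2022.

[23] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[24] H.-B. Chen, S. Chewi, and J. Niles-Weed, "Dimension-free log-Sobolev inequalities for mixture distributions," *J. Funct. Anal.*, vol. 281, 2021.
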